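\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Differentially Private Survey Weights\\ for Arbitrary Known Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survey weights are usually computed from the whole sample, so one record can change all of them. Work on differentially private estimation therefore tends to assume that each weight is a fixed attribute of its record with a known upper bound. We remove both assumptions when the frame is public and the design and weighting procedure can be simulated without the responses. For any such procedure and any $\rho,\eta\in(0,1]$, we publish a weight for each of the $N$ frame units under $\rho$-zero-concentrated differential privacy. For every variable bounded by one, these weights have mean squared error at most $1+\eta$ times that of the original weights, plus $O(\eta^{-1}\sqrt{\log N/\rho}\,(K+1/N))$. Here $K$ is the expected sum of squared weights, essentially the reciprocal of Kish's effective sample size. A second step releases a synthetic population. If there are $M$ possible answer patterns, its average squared error over any number of bounded statistics obeys the same bound, with $\log(NM)$ in place of $\log N$. For a suitable large family of statistics, we prove a lower bound under every design. It matches the added term up to a constant when $K$ is comparable to its value for the design weights and that value is not dominated by a few respondents.
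\end{abstract}

\noindent\textbf{Keywords:} calibration; effective sample size; ridge regularization; synthetic data

\section{Introduction}

Weights are a central obstacle to using differential privacy (DP) \cite{dmns} in surveys. One difficulty is their size, since a respondent who represents many people has a large influence on an estimate. A second is their origin. Post-stratification, raking and cell collapsing make each weight depend on the entire sample, so that replacing one respondent can change every term of a weighted sum. A third is that the same weights must serve a very large number of published statistics.

Seeman, Si and Reiter \cite{ssr} address the first difficulty for a single mean. They shrink the weights toward a constant and choose the amount of shrinkage privately. Their analysis requires an upper bound on the weights, and it requires that a record's weight not depend on which other units were sampled. Drechsler and Bailie \cite{db} point out that the second requirement fails after the usual adjustments. They suggest that the adjustments might themselves be carried out privately, and they leave the resulting trade-off open.

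We show that, given a public frame, any weighting procedure that can be simulated without the responses has a private replacement. The replacement publishes a weight for every unit on the frame, sampled or not. Once published, the weights are fixed attributes of the units for all later analyses. The cost does not depend on the largest weight, on the number of calibration constraints, or on the stability of the original procedure. It is a multiple of the sum of squared weights, which is the penalty of ridge calibration.

\subsection{Contributions}

\begin{enumerate}
\item In Section \ref{sec:cal}, we give a DP algorithm that calibrates to public, bounded auxiliary vectors of any dimension. On every sample, it competes with non-private ridge calibration at a penalty of order $\sqrt{\log N/\rho}$ (Theorem \ref{thm:cal}). This step needs no knowledge of the design.

\item In Section \ref{sec:pub}, we use simulation to choose artificial auxiliary vectors. Calibrating to them reproduces the accuracy of the simulated procedure, up to the ridge term, for all bounded variables at once (Theorem \ref{thm:pub}). In Section \ref{sec:syn}, we use the published weights to release a synthetic population. Its average squared error has no dependence on the number of statistics (Theorem \ref{thm:syn}). These are the main results.

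\item In Section \ref{sec:low}, we prove a lower bound for a large family of statistics under every design (Theorem \ref{thm:low}). For that family, it determines the private minimax risk up to constants for all designs with negatively correlated inclusion. It does the same for other designs that admit efficient weights of ordinary size (Corollary \ref{cor}). We also show that, for some designs, publishing the weights already forces the factor $\rho^{-1/2}$ (Proposition \ref{prop}).
\end{enumerate}

\subsection{Related Literature}

Research on DP for surveys has treated stratified proportions \cite{lin}, synthetic responses and weights \cite{hsw}, privacy amplification \cite{bun}, and small area estimation \cite{dd}. The review \cite{db} also describes a method of Clifton et al.\ for post-stratification. We know of no published accuracy guarantee that covers arbitrary designs and arbitrary sample-dependent weights.

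Calibration was systematized in \cite{ds}, and ridge-penalized weights go back to \cite{bc}. Chen, Valiant and Valiant \cite{cvv} compute non-private weights for worst-case data under an arbitrary known design by optimizing over Gram matrices. Brown-Cohen \cite{brown} applies online learning to that problem. We use both ideas in Section \ref{sec:pub}.

Our calibration algorithm posts noisy prices and lets each unit respond to them. This device comes from jointly private convex programming \cite{hhrw,hz}. Calibration error is also the gradient of a generalized linear objective, for which dimension-free private bounds appear in \cite{arora}. Those results assume a common bound on each record's contribution. We instead work on all scales of weight at once, so that only the sum of squares enters.

For equal weights, the privacy term in Theorem \ref{thm:syn} is, apart from $\log N$, the familiar one for the projection mechanism \cite{ntz}; see \cite{hr} for maximum error. Our denoising step is the Dantzig selector \cite{ct}. The lower bound adapts the block composition of \cite{buv} to unequal inclusion probabilities and uses the mutual information method of \cite{bs}.

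\section{Background}

Throughout, $N\ge2$ and $\rho,\eta\in(0,1]$. Unmarked norms are Euclidean and unmarked logarithms are natural.

\subsection{Finite Population Estimation}

The frame $\U=\{1,\dots,N\}$ is public. Unit $i$ has a fixed response vector $y_i\in\mathbb{R}^D$ with $\|y_i\|\le1$, and the target is $\theta=N^{-1}\sum_i y_i$. A single bounded variable is the case $D=1$. For $D$ variables with values in $[-1,1]$, we divide each by $\sqrt D$. Squared Euclidean error is then the average squared error of the $D$ means.

A design is the distribution of a random set $S\subseteq\U$. Write $\pi_i=\p(i\in S)$ and $\pi_{ij}=\p(i,j\in S)$. For $v\in\mathbb{R}^N$, let $v_S$ agree with $v$ on $S$ and vanish elsewhere.

\begin{definition}[Weighting scheme]
A weighting scheme is a random pair $(S,w)$, with $w\in\mathbb{R}^N$ vanishing outside $S$, whose distribution does not depend on $y$. We set
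\[
\MSE_y(w)=\Ex\Big\|\sum_{i\in S}w_iy_i-\theta\Big\|^2,\qquad K=\Ex\|w\|^2 .
\]
\end{definition}

The weights may be negative or arbitrarily large. They may depend on $S$, on frame variables, and on earlier stages of sampling. Nonresponse is covered when its distribution is part of the scheme.

We absorb the factor $1/N$ into the weights. Thus the design weights are $1/(N\pi_i)$, and for them $K$ equals
\[
K_\pi=\frac1{N^2}\sum_{i=1}^N\frac1{\pi_i}.
\]
When the weights sum to one, $1/\|w\|^2$ is Kish's effective sample size \cite{kish}, and $K\ge1/N$.

\subsection{Privacy Definitions and Methods}

\begin{definition}[Adjacency]
A dataset is a set $\{(i,y_i):i\in S\}$ with $S\subseteq\U$. Two datasets are adjacent if they differ by adding, removing or replacing one record.
\end{definition}

Both participation and responses are therefore protected. In the terminology of \cite{db}, the frame is invariant. We make no use of amplification by sampling.

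\begin{definition}[zCDP \cite{bs}]
A mechanism satisfies $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for every $\alpha>1$, its output distributions on adjacent datasets have R\'enyi divergence of order $\alpha$ at most $\alpha\rho$.
\end{definition}

We use three facts from \cite{bs}. Adding $\mathcal N(0,\sigma^2I)$ noise to a vector of Euclidean sensitivity $\Delta$ satisfies $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition and are unaffected by post-processing. On datasets that are $m$ adjacent steps apart, the outputs of a $\rho$-zCDP mechanism have Kullback--Leibler divergence at most $m^2\rho$.

We also use the bound $\p(|Z|>t)\le e^{-t^2/(2s^2)}$ for a centered Gaussian $Z$ of variance at most $s^2$.

\section{DP Survey Weights}

\subsection{Weights on Many Scales}\label{sec:scales}

The following example shows why weights must be allowed to depend on the sample. Take $H$ strata of $2m$ units each. Independently in each stratum, sample a uniformly random half with probability $2/3$, and otherwise sample the whole stratum. Let $y_i\in\mathbb{R}^H$ be the indicator vector of the stratum of $i$. Post-stratification gives weight $1/(Hn_h)$ to each of the $n_h$ respondents in stratum $h$. It has no error on this population, and $K\le2/N$.

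Now fix any $W\in\mathbb{R}^N$, and split a stratum into halves $A$ and $A'$. Write $W(A)=\sum_{i\in A}W_i$. Since $W(A)+W(A')=W(A\cup A')$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:three}
\sum_{B\in\{A,\,A',\,A\cup A'\}}\big(W(B)-1/H\big)^2\ge\frac1{3H^2}.
\end{equation}
So any weights chosen before sampling have mean squared error at least $1/(9H)$, however large the sample is.

Our weights will depend on the sample through noisy sums. If a single noise level were used, the largest weight would determine it. We therefore use the levels
\[
c_\ell=2^{-\ell},\qquad \ell=0,\dots,L-1,\qquad L=\lceil\log_2N\rceil+1\le N .
\]
For $|t|\le1$, let $c(t)$ be the smallest level that is at least $|t|$. Either $c(t)\le2|t|$ or $c(t)\le1/N$. Hence
\begin{equation}\label{eq:levels}
\sum_{i=1}^N c(v_i)|v_i|\le2\|v\|^2+1/N\qquad\text{for all }v\in[-1,1]^N .
\end{equation}
The next lemma adds the errors from different levels without losing a factor of $L$. Its proof is a standard argument from real interpolation.

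\begin{lemma}\label{lem}
Let $\mathcal D$ be a finite set of vectors. Suppose that each $e_\ell$ is a linear combination of members of $\mathcal D$ whose coefficients have absolute sum at most $m_\ell$. Suppose also that $|\ip{v}{e_\ell}|\le\gamma c_\ell$ for all $v\in\mathcal D$. Then
\[
\Big\|\sum_\ell e_\ell\Big\|^2\le3\gamma\sum_\ell c_\ell m_\ell .
\]
\end{lemma}
\begin{proof}
Expanding $e_\ell$ gives $|\ip{e_\ell}{e_{\ell'}}|\le m_\ell\gamma c_{\ell'}$. Apply this for $\ell'\ge\ell$, and use $c_\ell+2\sum_{\ell'>\ell}c_{\ell'}\le3c_\ell$.
\end{proof}

\subsection{DP Algorithm for Ridge Calibration}\label{sec:cal}

Let $u_1,\dots,u_N$ be public auxiliary vectors and let $b$ be a public benchmark. All lie in the unit ball of a Euclidean space. Write $\mu(v)=\sum_iv_iu_i$. Ridge calibration minimizes $\|\mu(w)-b\|^2+\lambda\|w\|^2$ over weights supported on $S$.

Let $\A$ be the convex set of $L\times N$ arrays $x$ satisfying $\sum_\ell|x_{\ell i}|/c_\ell\le1$ for each $i$. Denote the rows of $x$ by $x_\ell$. The algorithm maintains two such arrays. The array $x$ holds the weights, split by level. The array $z$ is a public proxy for their restriction to the sample. Define
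\begin{align*}
\Pi^S(x,z)&=\sum_\ell c_\ell\big(\|(x_\ell)_S\|_1+\|z_\ell\|_1\big),\\
f^S(x,z)&=\Big\|\sum_\ell\mu(z_\ell)-b\Big\|^2+2\lambda\,\Pi^S(x,z),\\
g^S_\ell(x,z)&=\mu\big((x_\ell)_S-z_\ell\big)/c_\ell .
\end{align*}
Algorithm \ref{alg:cal} makes $f^S$ small, and it uses prices to keep each discrepancy $g^S_\ell$ nearly orthogonal to every $u_i$. It reads $S$ only when it measures these discrepancies.

\begin{algorithm}[ht]
\caption{DP ridge calibration}\label{alg:cal}
\begin{algorithmic}
\REQUIRE Sample $S$; public $u_1,\dots,u_N$, $b$, $\lambda$, $\rho$.
\STATE Set $T=4N^2$, $\sigma^2=2T/\rho$ and $\beta=\sqrt{\rho\log N}/T$.
\STATE Set $q^0_{\ell is}=N^{-4}$ for all levels $\ell$, units $i\in\U$ and signs $s=\pm1$.
\FOR{$t=1,\dots,T$}
\STATE Set $\alpha^t_\ell=\sum_{i,s}s\,q^{t-1}_{\ell is}u_i$.
\STATE Let $(x^t,z^t)$ minimize $f^\U+\sum_\ell\ip{\alpha_\ell^t}{g^\U_\ell}$ over $\A\times\A$, breaking ties by a fixed rule.
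\STATE For each $\ell$, draw $\hat g^t_\ell\sim\mathcal N\big(g^S_\ell(x^t,z^t),\sigma^2I\big)$ independently.
\STATE Set $q^t_{\ell is}=q^{t-1}_{\ell is}\exp\big(\beta s\ip{u_i}{\hat g^t_\ell}-\beta^2\sigma^2\big)$.
\ENDFOR
\RETURN $W_i=T^{-1}\sum_t\sum_\ell x^t_{\ell i}$ for every $i\in\U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cal}
Algorithm \ref{alg:cal} satisfies $\rho$-zCDP and returns $W\in[-1,1]^N$. Suppose $\lambda\ge48\eta^{-1}\sqrt{\log N/\rho}$. Then for every $S\subseteq\U$ and every $w$ vanishing outside $S$,
\[
\Ex\big[\|\mu(W_S)-b\|^2+\lambda\|W_S\|^2\big]\le(1+\eta)\|\mu(w)-b\|^2+16\lambda\big(\|w\|^2+1/N\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:cal}. The expectation is over the algorithm's noise alone, so the theorem applies however the sample arose. The algorithm needs no advance knowledge of the size of the sample or of the best weights.

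\subsection{One Set of Weights for All Variables}\label{sec:pub}

An arbitrary weighting scheme need not calibrate to anything, and its accuracy may rest entirely on randomization. We can nevertheless imitate it by calibrating to artificial auxiliary vectors. These are found by simulating the survey before any confidential data are read.

\begin{theorem}\label{thm:pub}
Let $(S,w)$ be any weighting scheme, and let $\lambda\ge48\eta^{-1}\sqrt{\log N/\rho}$. There is a $\rho$-zCDP mechanism that reads only $S$ and publishes $W\in[-1,1]^N$ with the following property. For every $D$ and every population with $\|y_i\|\le1$,
\begin{equation}\label{eq:pub}
\MSE_y(W_S)+\lambda\Ex\|W_S\|^2\le(1+\eta)\MSE_y(w)+17\lambda(K+1/N).
\end{equation}
The mechanism uses polynomially many independent simulations of $(S,w)$ and solves polynomially many convex programs, each of size polynomial in $N$.
\end{theorem}

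\begin{proof}
Replace $w$ by $0$ whenever $\|w\|>1$. This does not increase the right side of \eqref{eq:pub}, because $(1+\eta)\|\theta\|^2\le2\le17\lambda$. So we may assume $\|w\|\le1$.

Let $a=(1/N,\dots,1/N)$. Let $\mathcal G$ be the convex set of positive semidefinite $N\times N$ matrices with diagonal entries at most one. The Gram matrix $G=(\ip{y_i}{y_j})$ of any population lies in $\mathcal G$, and weights $v$ have squared error $(v-a)^\top G(v-a)$.

To \emph{calibrate to} $\Sigma\in\mathcal G$ means to run Algorithm \ref{alg:cal} with the columns of $\Sigma^{1/2}$ as the $u_i$ and with $b=\mu(a)$. In that case $\|\mu(v)-b\|^2=(v-a)^\top\Sigma(v-a)$.

Put $R=64N^6$ and $\Sigma_1=0$. In round $r=1,\dots,R$, simulate a fresh pair $(S_r,w_r)$ and calibrate $S_r$ to $\Sigma_r$. Let $v_r$ be the resulting weights restricted to $S_r$. Define the affine function
\[
\phi_r(G)=(v_r-a)^\top G(v_r-a)+\lambda\|v_r\|^2-(1+\eta)(w_r-a)^\top G(w_r-a).
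\]
Theorem \ref{thm:cal}, applied conditionally on $(\Sigma_r,S_r,w_r)$, gives
\begin{equation}\label{eq:diag}
\Ex\phi_r(\Sigma_r)\le16\lambda(K+1/N).
\end{equation}

Let $\Sigma_{r+1}$ be the Frobenius projection of $\Sigma_r+\delta\nabla\phi_r$ onto $\mathcal G$, where $\delta=1/(8\sqrt R)$. This is online gradient ascent \cite{zink}. We have $\|\nabla\phi_r\|_F\le4N+8\le8N$. Hence, for each $G\in\mathcal G$,
\[
\|\Sigma_{r+1}-G\|_F^2\le\|\Sigma_r-G\|_F^2-2\delta\big(\phi_r(G)-\phi_r(\Sigma_r)\big)+64\delta^2N^2 .
\]
Summing over $r$ and using $\|G\|_F\le N$ yields
\begin{equation}\label{eq:regret}
\frac1R\sum_r\big(\phi_r(G)-\phi_r(\Sigma_r)\big)\le\frac{8N^2}{\sqrt R}=\frac1N .
\end{equation}

The mechanism picks $r$ uniformly and calibrates the real sample to $\Sigma_r$. This matrix is generated independently of the data, so Theorem \ref{thm:cal} gives privacy. Given $r$, the vector $W_S$ has the same distribution as $v_r$. For the Gram matrix $G$ of $y$, it follows that
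\[
\MSE_y(W_S)+\lambda\Ex\|W_S\|^2-(1+\eta)\MSE_y(w)=\frac1R\sum_r\Ex\phi_r(G).
\]
By \eqref{eq:diag} and \eqref{eq:regret}, this is at most $17\lambda(K+1/N)$.
\end{proof}

The comparison in \eqref{eq:pub} holds separately for each population. If the original weights are especially good for some variable, the published weights keep that advantage, up to the additive term. The expectation includes the simulation. A wrong simulator can harm accuracy, but it cannot harm privacy.

Theorem \ref{thm:pub} does not yet protect a weighted sum of responses. However, any mechanism that is private for fixed weights can now be applied to $W$, and the budgets add. The cost of the weights is paid only once.

\subsection{Releasing a Synthetic Population}\label{sec:syn}

Suppose that all responses lie in $\conv\Y$, where $\Y$ is a public set of $M$ vectors in the unit ball of $\mathbb{R}^D$. For a questionnaire, $\Y$ has one vector for each answer pattern, listing its contributions to the $D$ statistics. For one variable in $[-1,1]$, take $\Y=\{-1,1\}$.

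\begin{algorithm}[ht]
\caption{DP synthetic population}\label{alg:syn}
\begin{algorithmic}
\REQUIRE Data $\{(i,y_i):i\in S\}$; a simulator for the scheme; $\Y$, $\rho$, $\eta$.
\STATE Set $\eta'=\eta/3$, $\tau=\sqrt{\log(NM)/\rho}$ and $\lambda=96\tau/\eta'$.
\STATE Publish $W$ by Theorem \ref{thm:pub}, with parameters $\rho/2$, $\eta'$ and $\lambda$.
\FOR{$\ell=0,\dots,L-1$}
\STATE Set $h_\ell=\sum_{i\in S:\,c(W_i)=c_\ell}W_iy_i$ and draw $\hat h_\ell\sim\mathcal N\big(h_\ell,(4c_\ell^2/\rho)I\big)$.
\STATE Among vectors $\tilde h_\ell=\sum_{v\in\Y}\gamma_vv$ with $\max_{v\in\Y}|\ip{v}{\tilde h_\ell-\hat h_\ell}|\le4\tau c_\ell$, choose one minimizing $\sum_v|\gamma_v|$.
\ENDFOR
\RETURN The projection $\tilde\theta$ of $\sum_\ell\tilde h_\ell$ onto $\conv\Y$, and a distribution on $\Y$ with mean $\tilde\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:syn}
Algorithm \ref{alg:syn} satisfies $\rho$-zCDP. For every weighting scheme and every population with responses in $\conv\Y$,
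\begin{equation}\label{eq:syn}
\Ex\|\tilde\theta-\theta\|^2\le(1+\eta)\MSE_y(w)+\frac C\eta\sqrt{\frac{\log(NM)}\rho}\,\Big(K+\frac1N\Big),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{app:syn}. The bound has two interpretations.

First, suppose that each respondent were retained independently with probability $q$, with the weights divided by $q$. For unit-norm responses, this adds exactly $(1/q-1)K$ to the mean squared error. So privacy costs no more, in order, than random nonresponse at a response rate proportional to $\sqrt{\rho/\log(NM)}$.

Second, the theorem bounds the design effect of privacy. Let $R(w)$ be the largest $\MSE_y(w)$ over scalar populations in $[-1,1]^N$. Averaging over independent random signs $y_i$ gives $\Ex\sum_i(w_i-1/N)^2\le R(w)$, so $K\le2R(w)+2/N$. For statistics with values in $[-1,1]$, the average squared error is therefore
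\[
O\Big(\sqrt{\log(NM)/\rho}\;\big(R(w)+1/N\big)\Big).
\]
This holds for every weighting scheme and any number of statistics.

\section{Lower Bounds}\label{sec:low}

We first define the family of statistics. Let $B$ be the least power of two with $B\ge N$. Let $o_1,\dots,o_N$ be distinct rows of a Hadamard matrix of order $B$, scaled to unit length. For an integer $d\ge1$, put
\[
\Y_d=\big\{o_j\otimes\xi/\sqrt d:\ 1\le j\le N,\ \xi\in\{-1,1\}^d\big\}.
\]
This describes $Bd$ binary statistics of a questionnaire with $N2^d$ answer patterns.

Fix a design. Let $\mathcal R_\rho$ be the minimax squared-error risk of $\rho$-zCDP mechanisms over populations with responses in $\Y_d$. Let $\mathcal R_\infty$ be the minimax risk without privacy. Neither is restricted to weighted estimators.

Set $k=\frac14\sqrt{d/\rho}$. Order the units by increasing $\pi_i$, and let $J$ be the longest initial segment with $\sum_{i\in J}\pi_i\le k$. These are the units with the largest design weights, and together they yield at most $k$ respondents on average. Define
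\[
\Psi=\Big(\frac{|J|}N\Big)^2+\frac k{N^2}\sum_{i\notin J}\frac1{\pi_i}.
\]

\begin{theorem}\label{thm:low}
If $d\ge64\rho$, then $\mathcal R_\rho\ge\Psi/12$ for every design.
\end{theorem}

\begin{corollary}\label{cor}
Suppose $d\ge\max\{64\rho,\log N\}$. The following hold with an absolute constant $C'$.
\begin{enumerate}
\item[(a)] If $\pi_{ij}\le\pi_i\pi_j$ for all $i\ne j$, then $\Psi/12\le\mathcal R_\rho\le C'\Psi$.
\item[(b)] Consider any design in which all $\pi_i$ are positive and $J$ accounts for at most half of $\sum_i1/\pi_i$. Suppose that, for some $\Gamma\ge1$, it has a weighting scheme with $K\le\Gamma K_\pi$ and worst-case mean squared error at most $\Gamma\mathcal R_\infty$. Then
\[
\tfrac1{25}(\mathcal R_\infty+kK_\pi)\le\mathcal R_\rho\le C'\Gamma(\mathcal R_\infty+kK_\pi).
\]
\end{enumerate}
\end{corollary}

The proofs are in Appendix \ref{app:low}. Part (a) includes Poisson sampling and stratified simple random sampling with arbitrarily unequal probabilities. Part (b) places no direct restriction on the dependence in the design or in the weights.

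The next result shows that the factor $\rho^{-1/2}$ in Theorem \ref{thm:pub} is needed even if no response is ever protected. That theorem is therefore tight in the worst case up to $\sqrt{\log N}$, for fixed $\eta$.

\begin{proposition}\label{prop}
Let $\rho\le1/9$. Take the example of Section \ref{sec:scales} with $m=\lfloor1/(3\sqrt\rho)\rfloor$ and the post-stratified weights, so that $\MSE_y(w)=0$. Every $\rho$-zCDP mechanism that publishes $W\in\mathbb{R}^N$ satisfies
\[
\MSE_y(W_S)\ge\frac{K+1/N}{162\sqrt\rho}.
\]
\end{proposition}

\begin{proof}
Generate the sample in one stratum by first splitting it at random into halves $A$ and $A'$. Condition on this split and on the other strata. The samples $A$, $A'$ and $A\cup A'$ are then equally likely.

By Pinsker's inequality, the law of $W$ under either half is within total variation distance $m\sqrt{\rho/2}\le1/4$ of its law under $A\cup A'$. So the three outputs can be coupled to agree with probability at least $1/2$. By \eqref{eq:three}, the stratum contributes at least $1/(18H^2)$ to the error.

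The total error is at least $1/(18H)=m/(9N)$. Finally, $m\ge1/(6\sqrt\rho)$ and $K+1/N\le3/N$.
\end{proof}

\section{Discussion}

When the frame is public and the survey can be simulated, sample-dependent weights can be replaced by published ones at the cost of a ridge penalty. Under the conditions of Corollary \ref{cor}, releasing a large family of statistics forces a cost of the same order on every private mechanism. In that setting, the dependence of the weights on the sample costs only a constant factor.

The results have limits. The accuracy guarantees of Theorems \ref{thm:pub} and \ref{thm:syn} need the true design, including any response mechanism; only Theorem \ref{thm:cal} is free of this requirement. Weights computed from confidential responses are not covered. We bound average squared error and do not construct confidence intervals. The constants and running times are large, with $C$ about $10^4$, and Algorithm \ref{alg:syn} enumerates all $M$ answer patterns. We have not evaluated the algorithms on data.

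The lower bound depends only on first-order inclusion probabilities, and we do not claim that it matches \eqref{eq:syn} for every scheme. It also concerns many statistics. For a few means with fixed, moderate weights, direct Gaussian noise as in \cite{ssr} costs less than the additive term in \eqref{eq:syn}.

\appendix
\section{Proofs}

We repeatedly use the inequality
\begin{equation}\label{eq:young}
\|v+v'\|^2\le(1+\eta)\big(\|v\|^2+\|v'\|^2/\eta\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:cal}}\label{app:cal}

\paragraph{Privacy.}
The pair $(x^t,z^t)$ is a function of earlier noisy measurements. A sampled unit $i$ contributes $(x^t_{\ell i}u_i/c_\ell)_\ell$ to the stacked vector $(g^S_\ell)_\ell$. This contribution has norm at most one because $x^t\in\A$. The sensitivity is thus at most two, and each round satisfies $(2/\sigma^2)$-zCDP. Composition over $T$ rounds gives $\rho$-zCDP. Membership in $\A$ also gives $|W_i|\le1$.

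\paragraph{The comparator.}
Fix $S$ and put $\tau_0=\sqrt{\log N/\rho}$, so that $\beta T=(\log N)/\tau_0$. Note that $\lambda\ge48\tau_0\ge39$. We may assume $w\in[-1,1]^N$, since otherwise the bound for $w=0$ is stronger.

Let $f^*$ be the minimum of $f^S$ over pairs in $\A\times\A$ with $g^S_\ell=0$ for all $\ell$. The zero pair shows that $f^*\le1$. Another such pair is obtained by placing each $w_i$ at level $c(w_i)$ in both arrays. By \eqref{eq:levels},
\begin{equation}\label{eq:fstar}
f^*\le\|\mu(w)-b\|^2+8\lambda\|w\|^2+4\lambda/N .
\end{equation}

The objective in round $t$ is a function of $z$ plus a separate function of each column of $x$, and the constraints separate in the same way. Replacing $\U$ by $S$ only deletes the terms for the columns outside $S$. Therefore $(x^t,z^t)$ also minimizes $f^S+\sum_\ell\ip{\alpha^t_\ell}{g^S_\ell}$. Writing $f_t=f^S(x^t,z^t)$ and $g^t_\ell=g^S_\ell(x^t,z^t)$, we obtain
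\begin{equation}\label{eq:best}
f_t+\sum_\ell\ip{\alpha^t_\ell}{g^t_\ell}\le f^* .
\end{equation}

\paragraph{The prices.}
Fix $(\ell,i,s)$ and put $\zeta=\beta s\ip{u_i}{g^t_\ell}$. Since $\|g^t_\ell\|\le2N$, we have
\[
|\zeta|\le2N\beta\le\tfrac12,\qquad \zeta^2\le\beta^2T\le\beta^2\sigma^2/2 .
\]
Let $\Ex_t$ denote expectation given all rounds before $t$. The Gaussian moment generating function gives
\[
\Ex_t\,q^t_{\ell is}\le q^{t-1}_{\ell is}\,e^{\zeta-\beta^2\sigma^2/2}\le q^{t-1}_{\ell is}\,e^{\zeta-\zeta^2}\le q^{t-1}_{\ell is}(1+\zeta).
\]
Let $Q_t=\sum_{\ell,i,s}q^t_{\ell is}$. Summing the last display and applying \eqref{eq:best} gives
\[
\Ex_t\,Q_t\le Q_{t-1}+\beta(f^*-f_t).
\]

Let $(\bar x,\bar z)$ be the average of the $T$ pairs, and put $\bar f=f^S(\bar x,\bar z)$. Summing over $t$ and using convexity of $f^S$, we find
\[
\Ex Q_T+\beta T\Ex\bar f\le Q_0+\beta Tf^* .
\]
Both terms on the left are nonnegative, and $Q_0=2NL\cdot N^{-4}\le1/N$. Hence
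\begin{equation}\label{eq:two}
\Ex\bar f\le f^*+2\tau_0/N,\qquad \Ex Q_T\le1/N+\sqrt{\log N}\le N .
\end{equation}

\paragraph{The discrepancies.}
Since $\beta^2\sigma^2T=2\log N$,
\[
q^T_{\ell is}=N^{-6}\exp\Big(\beta s\sum_t\ip{u_i}{\hat g^t_\ell}\Big).
\]
By Markov's inequality, $Q_T\le N^5$ except with probability $N^{-4}$. In that case $|T^{-1}\sum_t\ip{u_i}{\hat g^t_\ell}|\le11\tau_0$ for all $\ell$ and $i$.

Each average noise term $T^{-1}\sum_t\ip{u_i}{\hat g^t_\ell-g^t_\ell}$ is a centered Gaussian of variance at most $2/\rho$. It exceeds $5\tau_0$ in absolute value with probability at most $N^{-6}$, and there are at most $N^2$ such terms. Because $g^S_\ell$ is linear, with probability at least $1-2N^{-4}$ we have
\begin{equation}\label{eq:good}
|\ip{u_i}{g^S_\ell(\bar x,\bar z)}|\le16\tau_0\qquad\text{for all }\ell\text{ and }i.
\end{equation}

\paragraph{Combining the levels.}
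Put $e_\ell=c_\ell\,g^S_\ell(\bar x,\bar z)$ and $\bar\Pi=\Pi^S(\bar x,\bar z)$. Then
\[
\mu(W_S)-b=\Big(\sum_\ell\mu(\bar z_\ell)-b\Big)+\sum_\ell e_\ell .
\]
On the event \eqref{eq:good}, Lemma \ref{lem} with $\mathcal D=\{u_1,\dots,u_N\}$ gives
\[
\Big\|\sum_\ell e_\ell\Big\|^2\le48\tau_0\bar\Pi\le\eta\lambda\bar\Pi .
\]
Next, the Cauchy--Schwarz inequality and $\bar x\in\A$ give
\[
W_i^2\le\Big(\sum_\ell|\bar x_{\ell i}|/c_\ell\Big)\Big(\sum_\ell c_\ell|\bar x_{\ell i}|\Big)\le\sum_\ell c_\ell|\bar x_{\ell i}| .
\]
So $\|W_S\|^2\le\bar\Pi$ always holds. By \eqref{eq:young}, on the event \eqref{eq:good},
\[
\|\mu(W_S)-b\|^2+\lambda\|W_S\|^2\le(1+\eta)\bar f .
\]
Off that event, the left side is at most $(N+1)^2+\bar f\le3N^2+\bar f$. Its expectation is therefore at most $(1+\eta)\Ex\bar f+3/N$. By \eqref{eq:fstar} and \eqref{eq:two}, this is at most
\[
(1+\eta)\|\mu(w)-b\|^2+16\lambda\|w\|^2+\frac{8\lambda+4\tau_0+3}N .
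\]
The last numerator is at most $16\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:syn}}\label{app:syn}

The chosen $\lambda$ meets the condition of Theorem \ref{thm:pub} for budget $\rho/2$ and parameter $\eta'$. Given $W$, each record contributes a vector of norm at most one to the stack $(h_\ell/c_\ell)_\ell$. Noise of variance $4/\rho$ on this stack therefore satisfies $(\rho/2)$-zCDP. Composition proves privacy.

Each linear program is feasible, since one can take the orthogonal projection of $\hat h_\ell$ onto the span of $\Y$.

By the Gaussian tail bound, the event
\[
|\ip{v}{\hat h_\ell-h_\ell}|\le4\tau c_\ell\qquad\text{for all }\ell\text{ and all }v\in\Y
\]
fails with probability at most $LM(NM)^{-2}\le1/N$. When it fails, we use $\|\tilde\theta-\theta\|^2\le4$.

When it holds, $h_\ell$ is feasible. Since $y_i\in\conv\Y$, it has a representation whose coefficients have absolute sum at most
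\[
s_\ell=\sum_{i\in S:\,c(W_i)=c_\ell}|W_i| .
\]
The same is then true of the minimizer $\tilde h_\ell$. So $e_\ell=\tilde h_\ell-h_\ell$ satisfies the hypotheses of Lemma \ref{lem} with $\mathcal D=\Y$, $m_\ell=2s_\ell$ and $\gamma=8\tau$. Together with \eqref{eq:levels}, this gives
\[
\Big\|\sum_\ell e_\ell\Big\|^2\le48\tau\big(2\|W_S\|^2+1/N\big)=\eta'\lambda\Big(\|W_S\|^2+\frac1{2N}\Big).
\]

We have $\sum_\ell h_\ell=\sum_{i\in S}W_iy_i$. Projection onto $\conv\Y$ does not increase the distance to $\theta$. Hence \eqref{eq:young} and Theorem \ref{thm:pub} yield
\begin{align*}
\Ex\|\tilde\theta-\theta\|^2
&\le(1+\eta')\Big(\MSE_y(W_S)+\lambda\Ex\|W_S\|^2+\frac\lambda{2N}\Big)+\frac4N\\
&\le(1+\eta')^2\MSE_y(w)+36\lambda(K+1/N).
\end{align*}
Finally, $(1+\eta')^2\le1+\eta$ and $\lambda=288\tau/\eta$. \qed

\subsection{Proofs of Theorem \ref{thm:low} and Corollary \ref{cor}}\label{app:low}

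\begin{proof}[Proof of Theorem \ref{thm:low}]
The hypothesis gives $k\ge2$. In order of increasing $\pi_i$, cut the frame into consecutive blocks $J_1=J,J_2,\dots$. Make each block as long as possible subject to $\sum_{i\in J_j}\pi_i\le k$.

Every block except the last has total probability greater than $k-1\ge k/2$. So each $i\in J_{j+1}$ has $\pi_i\ge k/(2|J_j|)$. It follows that
\[
\frac k2\sum_{i\notin J}\frac1{\pi_i}\le\sum_j|J_j|\,|J_{j+1}|\le\sum_j|J_j|^2,
\]
and therefore
\begin{equation}\label{eq:blocks}
\Psi\le3\sum_j(|J_j|/N)^2 .
\end{equation}

Draw independent uniform vectors $\xi_j\in\{-1,1\}^d$. Give every unit in $J_j$ the response $o_j\otimes\xi_j/\sqrt d$. The subspaces $o_j\otimes\mathbb{R}^d$ are mutually orthogonal, and the coordinates of $\theta$ in the $j$th one are $(|J_j|/N)\,\xi_j/\sqrt d$.

Fix $j$. By Markov's inequality, $|S\cap J_j|\le2k$ with probability at least $1/2$. Condition on such a sample and on the vectors of the other blocks. Let $O$ be the output of a $\rho$-zCDP mechanism.

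Any two values of $\xi_j$ give datasets that are at most $2k$ replacements apart. By group privacy and convexity of the Kullback--Leibler divergence, the mutual information satisfies $I(\xi_j;O)\le4k^2\rho=d/4$. The coordinates $\xi_{jr}$ are independent, so $\sum_rI(\xi_{jr};O)\le d/4$. Pinsker's inequality gives
\[
\Ex\big[(\Ex[\xi_{jr}\mid O])^2\big]\le2I(\xi_{jr};O).
\]
The expected posterior variances of the $d$ coordinates therefore sum to at least $d/2$.

Thus subspace $j$ contributes at least $\frac14(|J_j|/N)^2$ to the Bayes risk. Sum over $j$ and apply \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\log(N|\Y_d|)\le3d$. Theorem \ref{thm:syn} with $\eta=1$ gives, for every weighting scheme,
\begin{equation}\label{eq:upper}
\mathcal R_\rho\le2\sup_y\MSE_y(w)+7Ck(K+1/N).
\end{equation}

(a) Give sampled units outside $J$ their design weights, and give all other units weight zero. The bias has norm at most $|J|/N$, and $\Psi=(|J|/N)^2+kK$.

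The covariance matrix $V$ of the inclusion indicators is positive semidefinite and has nonpositive off-diagonal entries. So for every $v\in\mathbb{R}^N$, with absolute values taken entrywise,
\[
v^\top Vv\le2\sum_iV_{ii}v_i^2-|v|^\top V|v|\le2\sum_i\pi_iv_i^2 .
\]
Applying this to each response coordinate bounds the variance by $2K\le kK$. Hence $\MSE_y(w)\le\Psi$.

If $|J|\le N/2$, then $1/N\le2K$, and \eqref{eq:upper} gives the upper bound. Otherwise $\mathcal R_\rho\le1\le4\Psi$, using the estimate zero. The lower bound is Theorem \ref{thm:low}.

(b) The upper bound follows from \eqref{eq:upper} and $K_\pi\ge1/N$. For the lower bound, $\mathcal R_\rho\ge\mathcal R_\infty$, and Theorem \ref{thm:low} gives $\mathcal R_\rho\ge kK_\pi/24$.
\end{proof}

\end{document}
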